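\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{Two-point correlation functions in classical shadow tomography\\ with mutually unbiased bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadow tomography with a complete set of $2^n+1$ mutually unbiased bases (MUBs) can be tuned to a task by sampling the bases with a bias. Wang and Cui left open how it performs on two-point correlation functions. We study the least worst-case variance $V$ with which one biased experiment predicts all $n$-qubit Pauli observables of weight at most two. Random single-qubit measurements achieve variance $9$. For the Galois--Fourier MUBs, we show that $V=\Theta(n^2)$. When $n$ is a power of three, we construct a Clifford-equivalent complete set with $V=3n$, for which only Bell and single-qubit measurements are sampled. This is optimal up to a logarithm among MUBs measured by Clifford circuits: every such complete set has $V>n/(2\ln(n+1))$. A corresponding bound on the number of copies holds for adaptive protocols with arbitrary estimators. For arbitrary complete sets, we prove an uncertainty relation that gives $V\ge\sqrt{3n}/36$. Thus no choice of MUBs and bias makes this variance independent of $n$.
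\end{abstract}

\maketitle

\section{Introduction}

Reconstructing an unknown $n$-qubit state takes exponentially many measurements, but an experiment usually needs only a list of expectation values. Classical shadow tomography \cite{HKP} predicts the whole list from one set of randomized measurements. Its cost is governed by a single-shot variance, which depends on the ensemble of measurement circuits. Random Clifford circuits suit observables with small Hilbert--Schmidt norm. Random single-qubit Pauli measurements suit local observables, and have variance at most $3^r$ for a Pauli operator of weight $r$.

A complete set of mutually unbiased bases (MUBs) is an informationally complete ensemble of the smallest possible size \cite{WF}. Wang and Cui \cite{WC} and Zhang, Liu and Zhou \cite{ZLZ} proposed it for classical shadows. Uniform sampling works for the approximately MUBs-average (AMA) observables of Ref.~\cite{WC}. Biased sampling extends the method to MUBs-sparse targets \cite{WC} and to observables with small stabilizer norm \cite{ZLZ}. Later work established average-case optimality \cite{YCZ} and gave logarithmic-depth circuits, together with a larger ensemble whose variance is at most $3\tr(O^2)$ \cite{YZ}.

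Wang and Cui name two-point correlation functions as a direction for further study. The results above say little about them, because $\tr(O^2)=2^n$ for a Pauli operator. A bias tailored to one Pauli operator gives variance at most one \cite{ZLZ}, and mixing these biases over all correlators gives $O(n^2)$. If mutual unbiasedness is not required, $O(\log n)$ product bases determine all two-qubit reduced states \cite{CW,BBO}. The entanglement of the bases in a complete set has been studied \cite{LBZ,RBKS}, as has the number of unrestricted bases needed for given observables \cite{HYZ}. For two-point functions with MUBs, we know of no earlier upper bound below order $n^2$, and of no lower bound that grows with $n$.

In this work, we optimize over both the bias and the complete set. The Galois--Fourier set of Ref.~\cite{WC} has variance $\Theta(n^2)$ under the best bias (Theorem~\ref{thm:GF}). For $n$ a power of three, conjugating it by one Clifford unitary lowers the variance to exactly $3n$ (Theorem~\ref{thm:polygon}). No complete set of stabilizer bases goes below order $n/\log n$ (Theorem~\ref{thm:stab}), and no complete set of any kind goes below order $\sqrt n$ (Theorem~\ref{thm:all}). For $n$ a power of two, we also give a set with variance $O(\log n)$ when only nearest neighbours on a grid are needed (Theorem~\ref{thm:tower}). We close with a comparison to random Pauli measurements.

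\section{Biased MUBs shadows for Pauli observables}

Let $d=2^n$. A complete set of MUBs consists of $d+1$ orthonormal bases, with rank-one projectors $P_{jk}$ satisfying $\tr(P_{jk}P_{j'k'})=1/d$ for $j\ne j'$. We write
\begin{equation*}
\tau(A)=\tr(A)/d,\qquad \|A\|^2=\tau(A^\dagger A),\qquad E_j(A)=\sum_k\tr(AP_{jk})P_{jk},
\end{equation*}
and denote the operator norm by $\|A\|_\infty$. The map $E_j$ is the orthogonal projection onto operators diagonal in basis $j$. Mutual unbiasedness gives
\begin{equation}\label{eq:orth}
\tau\big(E_j(A)E_{j'}(B)\big)=\tau(A)\tau(B),\qquad j\ne j'.
\end{equation}
So the traceless diagonal operators of different bases are orthogonal. By counting dimensions, every traceless $Q$ equals $\sum_jE_j(Q)$. For a non-identity Hermitian Pauli operator $Q$, the numbers
\begin{equation*}
w_j(Q)=\|E_j(Q)\|^2=\frac1d\sum_k\tr(QP_{jk})^2
\end{equation*}
therefore sum to one.

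Let $\Q_r$ be the family of non-identity Pauli operators that act on at most $r$ qubits. Predicting $\Q_2$ means predicting all one- and two-point functions.

\subsection{Procedure}

Fix a family $\Q$ of non-identity Pauli operators. In each round we choose basis $j$ with probability $p_j$, measure the unknown state $\sigma$, and record the outcome $k$. The distribution $p$ may depend on the family, but the same data must serve all its members. For each $Q\in\Q$ we then evaluate a real estimator $f_Q(j,k)$. It is unbiased if its mean is $\tr(Q\sigma)$ for every $\sigma$. The standard choice \cite{WC,ZLZ} is
\begin{equation}\label{eq:est}
f_Q(j,k)=\tr(QP_{jk})/p_j .
\end{equation}

We also consider adaptive protocols. These measure one copy at a time, in a basis of the set that may depend on all earlier outcomes. They may process the outcomes in any way.

\subsection{Performance}

\begin{definition}[Cost of a family]
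For a given complete set, $V(\Q)$ is the infimum of $\max_{Q\in\Q}\max_\sigma\operatorname{Var}_\sigma(f_Q)$ over all distributions $p$ and all unbiased estimators. The sample complexity $T(\Q,\epsilon)$ is the least number of copies with which an adaptive protocol, on every state, predicts all of $\Q$ within $\epsilon$ with probability at least $2/3$.
\end{definition}

Both quantities are large if every small collection of bases misses a good part of some observable.

\begin{proposition}\label{prop:miss}
Let $m\ge0$ be an integer and $\gamma>0$. Suppose that for every collection $H$ of at most $m$ bases, some $Q\in\Q$ has $\sum_{j\notin H}w_j(Q)\ge\gamma$. Then
\begin{equation*}
V(\Q)\ge\gamma(m+1),\qquad
T(\Q,\epsilon)\ge\frac{2\gamma(m+1)}{81\epsilon^2}\quad\text{for }\epsilon\le\frac{\gamma}{6(m+1)}.
\end{equation*}
\end{proposition}

We label the Pauli operator $X^xZ^z$, up to phase, by $(x,z)\in\F_2^{2n}$. Two such operators commute when the form $x\cdot z'+x'\cdot z$ vanishes. A \emph{stabilizer set} is a complete set whose bases are all measured by Clifford circuits. Basis $j$ is then the joint eigenbasis of the Pauli operators with labels in an $n$-dimensional subspace $S_j$, on which the form vanishes. Such bases are mutually unbiased exactly when $S_j\cap S_{j'}=\{0\}$ for $j\neq j'$ \cite{CCKS,BBRV}. Every nonzero label thus lies in exactly one $S_j$.

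\begin{proposition}\label{prop:count}
For a stabilizer set, let $\kappa$ be the number of subspaces $S_j$ that contain the label of a member of $\Q$. Then $V(\Q)=\kappa$, and for all $\epsilon\le1/6$,
\begin{equation*}
\frac{2\kappa}{81\epsilon^2}\le T(\Q,\epsilon)\le\kappa\left\lceil\frac{2\ln(6|\Q|)}{\epsilon^2}\right\rceil .
\end{equation*}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:cost}.

We first apply them to the Galois--Fourier set of Ref.~\cite{WC}. Let $K=\F_{2^n}=\F_2(\xi)$, and let $\Tr_K$ be its trace to $\F_2$. The subspaces of this set are given by Hankel matrices \cite{WW,ZLZ}:
\begin{equation}\label{eq:GF}
S_\infty=\{(0,z)\},\qquad S_\alpha=\{(x,A_\alpha x)\},\qquad (A_\alpha)_{st}=\Tr_K(\alpha\xi^{s+t}),
\end{equation}
where $\alpha\in K$ and $0\le s,t<n$.

\begin{theorem}\label{thm:GF}
For the Galois--Fourier set, with any $\xi$ and any integer $1\le r\le n/3$,
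\begin{equation*}
V(\Q_r)\ge\binom{\lfloor n/3\rfloor}{r}.
\end{equation*}
Hence $V(\Q_r)=\Theta(n^r)$ for fixed $r$.
\end{theorem}

The proof is in Appendix~\ref{app:sets}. Up to a constant factor, the best bias for this set does no better than measuring every correlator separately.

\section{MUBs adapted to correlation functions}

The quadratic cost comes from the way the qubits are matched to the field. We can change this matching and keep a complete set.

\begin{definition}[Field frame]
A field frame is an $\F_2$-linear identification of the Pauli labels with a two-dimensional $K$-vector space, under which the commutation form becomes $\Tr_K$ of a nonzero alternating $K$-bilinear form.
\end{definition}

In any field frame, the $2^n+1$ one-dimensional $K$-subspaces define a stabilizer set. Equation~\eqref{eq:GF} arises by expanding $x$ in the basis $\xi^s$ and $z$ in its trace-dual basis. All nonzero alternating forms in dimension two are equivalent, and every linear map that preserves the commutation form comes from a Clifford unitary. Every field frame therefore gives a Clifford conjugate of the Galois--Fourier set.

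In a field frame, the single-qubit Pauli operators are $3n$ points in a plane over $K$. A two-point correlator belongs to the basis given by the direction between two of these points. So we need points that determine few directions and also have the right commutation relations. In the real plane, a regular $N$-gon determines only $N$ directions, and this is essentially optimal for non-collinear points \cite{Ungar}. It turns out that a regular $3n$-gon over $K$ has exactly the commutation relations of $n$ qubits when $n$ is a power of three.

\begin{theorem}\label{thm:polygon}
Let $n$ be a power of three. There is a Clifford conjugate of the Galois--Fourier set with
\begin{equation*}
V(\Q_2)=3n .
\end{equation*}
Up to single-qubit Clifford gates, each of the $3n$ sampled bases is a product of $(n-1)/2$ Bell bases and one single-qubit basis.
\end{theorem}

The proof is in Appendix~\ref{app:sets}. We call this the \emph{polygon set}. To describe its sampled bases, list the operators
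\begin{equation}\label{eq:list}
X_0,\dots,X_{n-1},\;Y_0,\dots,Y_{n-1},\;Z_0,\dots,Z_{n-1}
\end{equation}
as $\Sigma_0,\dots,\Sigma_{3n-1}$, with indices modulo $3n$. Basis $c$ measures $\Sigma_c$ and all products $\Sigma_a\Sigma_b$ with $a+b\equiv2c$. For example, for $n=3$ and $c=0$ it measures $X_0$, $X_1Z_2$, $Z_1X_2$ and $Y_1Y_2$. For three qubits, a complete set consisting of nine bases of this shape is known \cite{RBKS}. If $n$ is not a power of three, adding fewer than $2n$ idle ancillas gives variance below $9n$.

A different frame is better when only nearby qubits matter. For $n=2^\ell$, place the qubits on the vertices of the hypercube $\{0,1\}^\ell$. Let $\Q_{\rm nn}$ consist of the non-identity Pauli operators supported within an edge. By Gray coding, this includes all nearest-neighbour correlators of a chain or grid whose side lengths are powers of two.

\begin{theorem}\label{thm:tower}
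Let $n\ge2$ be a power of two. There is a Clifford conjugate of the Galois--Fourier set that contains the computational basis and satisfies
\begin{equation*}
V(\Q_{\rm nn})\le3+6\log_2n,\qquad V(\Q_2)\le3n^{\log_23}.
\end{equation*}
\end{theorem}

The proof, also in Appendix~\ref{app:sets}, uses a tower of quadratic field extensions. We call this the \emph{tower set}.

\section{Lower bounds for all choices of MUBs}

The polygon set is optimal among stabilizer sets up to a logarithmic factor. This includes the stabilizer sets that do not come from a field, such as those in Ref.~\cite{CCKS}.

\begin{theorem}\label{thm:stab}
Every stabilizer set on $n$ qubits satisfies
\begin{equation*}
V(\Q_2)\ge1+\frac{n}{2\ln(n+1)},\qquad
T(\Q_2,\epsilon)\ge\frac{n}{81\epsilon^2\ln(n+1)}\quad\text{for }\epsilon\le\frac16 .
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The obstruction is already visible on four qubits. If one basis measures $Z_0Z_1$ and $Z_2Z_3$, and another measures $Z_1Z_2$ and $Z_3Z_0$, then both measure $Z_0Z_1Z_2Z_3$. They cannot be mutually unbiased. In general, the correlators of two bases cannot alternate around a cycle, much as in an acyclic edge colouring \cite{ASZ}.

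This argument does not apply to arbitrary MUBs, where a correlator can be spread over many bases. For them we prove an uncertainty relation.

\begin{theorem}\label{thm:all}
Let $1\le h\le n$, and let $Q_1,\dots,Q_N$ be the $N=3^h\binom nh$ Pauli operators of weight exactly $h$. Every collection $H$ of $m$ mutually unbiased bases, whether or not it extends to a complete set, satisfies
\begin{equation}\label{eq:unc}
\frac1{N^2}\sum_{a,b=1}^N\sum_{j\in H}\|E_j(Q_aQ_b)\|^2\le\Big(\frac23\Big)^h+\frac m{\sqrt N}.
\end{equation}
Consequently, every complete set of MUBs has
\begin{equation*}
V(\Q_{2h})\ge\frac{\sqrt N}{36},\qquad
T(\Q_{2h},\epsilon)\ge\frac{\sqrt N}{1458\,\epsilon^2}\quad\text{for }\epsilon\le\frac1{6\sqrt N+36}.
\end{equation*}
In particular, $V(\Q_2)\ge\sqrt{3n}/36$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Inequality~\eqref{eq:unc} can be read as an operator analogue of Bruck's bound for nets \cite{Bruck}: with $m$ parallel classes, a set of pairwise collinear points that is not on one line has at most $(m-1)^2$ elements.

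If one of the bases is the computational basis, as in Ref.~\cite{WC}, a short argument gives a linear bound without any stabilizer assumption.

\begin{proposition}\label{prop:comp}
If $\sum_{Q\in\Q}w_j(Q)\le1$ for every $j$, then $V(\Q)\ge|\Q|$. In particular, every complete set that contains the computational basis has $V(\Q_2)\ge2n$.
\end{proposition}

\begin{proof}
For any $p$, some $Q\in\Q$ has $\sum_jp_jw_j(Q)\le1/|\Q|$. Since $\sum_jw_j(Q)=1$, the Cauchy--Schwarz inequality gives $\sum_jw_j(Q)/p_j\ge|\Q|$. The first claim now follows from Eq.~\eqref{eq:var} in Appendix~\ref{app:cost}.

For the second claim, take the $2n$ operators $X_0$, $Y_0$, $X_0Z_t$ and $Y_0Z_t$ with $t\ne0$. Each is proportional to some $X_0Z^z$, so it has zero expectation in computational basis states. A vector $\psi$ of any other basis has $|\psi_y|^2=1/d$ for all $y$. With $e_0$ the unit vector of qubit $0$, Parseval's identity gives
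\begin{equation*}
\sum_z|\langle\psi|X_0Z^z|\psi\rangle|^2=d\sum_y|\psi_y|^2|\psi_{y+e_0}|^2=1 .
\end{equation*}
Averaging over the vectors of a basis verifies the hypothesis.
\end{proof}

\begin{remark}
For fermions, mutual unbiasedness can be almost free. Suppose that $2n+1$ is a prime with primitive root $2$. The polygon construction then gives a complete set with variance at most $2n+1$ for all Majorana bilinears $i\gamma_a\gamma_b$ (Appendix~\ref{app:sets}). Fermionic Gaussian shadows achieve $2n-1$ \cite{ZRM}. No complete set goes below $2n-1$, by Proposition~\ref{prop:comp}: the $2n-1$ operators $i\gamma_1\gamma_b$ anticommute, so their squared expectations sum to at most one.
\end{remark}

\section{Comparison with random Pauli measurements}

Table~\ref{tab:cmp} collects the variances. We compare the ensembles in two further respects.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
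\hline\hline
Ensemble & Nearest neighbours & All pairs\\
\hline
Random Pauli measurements \cite{HKP} & $\le9$ & $\le9$\\
Galois--Fourier set & $\Omega(n)$ & $\Theta(n^2)$\\
Tower set, $n=2^\ell$ & $\le3+6\log_2n$ & $\le3n^{\log_23}$\\
Polygon set, $n=3^\ell$ & $3n$ & $3n$\\
\hline
Any stabilizer set & & $>n/(2\ln(n+1))$\\
Any complete set with the computational basis & & $\ge2n$\\
Any complete set & & $\ge\sqrt{3n}/36$\\
\hline\hline
\end{tabular}
\caption{Worst-case variance for one- and two-point functions. Each entry for MUBs refers to the best bias.}
\label{tab:cmp}
\end{table}

\paragraph{Number of circuits.}
All two-qubit reduced states are determined by $O(\log n)$ product bases \cite{CW,BBO}. If the bases must be mutually unbiased, at least $\sqrt{n/3}$ are needed, however entangled they are. To see this, suppose that $R=Q-\sum_{j\in H}E_j(Q)$ is nonzero for some $Q\in\Q_2$. For small $\theta>0$, the states $I/d$ and $(I+\theta R)/d$ then have the same statistics in all bases of $H$, but different expectations of $Q$. So if $H$ determines the reduced states, the left side of Eq.~\eqref{eq:unc} with $h=1$ is at least one. This gives $m\ge\sqrt{n/3}$.

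\paragraph{Global observables.}
A complete set can predict global and local observables from the same data. For any traceless $O$, the estimator~\eqref{eq:est} has second moment $\sum_j\tr[\sigma E_j(O)^2]/p_j$. Averaging our bias with the uniform distribution therefore loses at most a factor of two relative to either. With this mixture, the polygon set has variance at most $6n$ on $\Q_2$. Up to that factor, it also keeps the guarantee of Ref.~\cite{WC} for observables that are AMA with respect to it. For $n\ge3$ it does not contain the computational basis. The tower set does, so the guarantee for states that are sparse in that basis also applies to it.

\section{Conclusion}

We have bounded how far biased MUBs shadows can be improved for two-point correlation functions. For $n$ a power of three, a change of frame lowers the variance from order $n^2$ to $3n$. No stabilizer set improves on this by more than a logarithmic factor. For arbitrary MUBs the variance is at least of order $\sqrt n$, so the gap to random Pauli measurements is caused by mutual unbiasedness itself.

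Three questions remain. First, we do not know whether the logarithm in Theorem~\ref{thm:stab} can be removed. Second, our bounds leave room for non-stabilizer sets with variance between $\sqrt n$ and $n$. Third, it would be useful to reach linear variance for every $n$ without ancillas, and to find the optimal exponents for correlators of higher weight.

\appendix

\section{Details on the variance and the sample complexity}\label{app:cost}

Let $f_Q$ be an unbiased estimator, and put $D_j=\sum_kf_Q(j,k)P_{jk}$. Unbiasedness means $\sum_jp_jD_j=Q$. By Eq.~\eqref{eq:orth}, the traceless part of $p_jD_j$ must equal $E_j(Q)$. In particular, $p_j>0$ whenever $w_j(Q)>0$. On the maximally mixed state the estimator has mean zero, so
\begin{equation}\label{eq:var}
\operatorname{Var}_{I/d}(f_Q)=\sum_jp_j\|D_j\|^2\ge\sum_j\frac{w_j(Q)}{p_j},
\end{equation}
where terms with $w_j(Q)=0$ are omitted.

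\begin{proof}[Proof of Proposition~\ref{prop:miss}]
The collection $H=\{j:p_j>1/(m+1)\}$ has at most $m$ elements. For the corresponding $Q$, the right side of Eq.~\eqref{eq:var} is at least $\gamma(m+1)$.

Now consider a successful adaptive protocol with $T$ copies. Let $T_j$ be the expected number of uses of basis $j$ on the state $\sigma_0=I/d$. This time take $H=\{j:T_j>T/(m+1)\}$, which again has at most $m$ elements. For the corresponding $Q$, put
\begin{equation*}
R=Q-\sum_{j\in H}E_j(Q),\qquad \nu=\|R\|^2\ge\gamma,\qquad \theta=3\epsilon/\nu .
\end{equation*}
Each $E_j$ contracts the operator norm, so $\|R\|_\infty\le m+1$. The assumption on $\epsilon$ gives
\begin{equation}\label{eq:small}
\theta\|R\|_\infty\le1/2 .
\end{equation}
Hence $\sigma_1=(I+\theta R)/d$ is a state. We have $\tr(Q\sigma_1)=3\epsilon$ and $\tr(Q\sigma_0)=0$. The records of the protocol on the two states must therefore have total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$.

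In basis $j$, the state $\sigma_1$ gives probabilities $(1+x_k)/d$, where $x_k=\theta\tr(RP_{jk})$. These numbers satisfy $\sum_kx_k=0$ and $|x_k|\le1/2$. In this range, $-\ln(1+x)\le-x+x^2$. So the relative entropy of the uniform distribution with respect to this one is at most $\theta^2\|E_j(R)\|^2$, which vanishes for $j\in H$. The chain rule for relative entropy gives
\begin{equation*}
\frac29\le\sum_{j\notin H}T_j\theta^2\|E_j(R)\|^2\le\frac{T\theta^2\nu}{m+1}\le\frac{9\epsilon^2T}{\gamma(m+1)},
\end{equation*}
which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
For a stabilizer set, $E_j(Q)=Q$ if the label of $Q$ lies in $S_j$, and $E_j(Q)=0$ otherwise. So Proposition~\ref{prop:miss} applies with $m=\kappa-1$ and $\gamma=1$. Its restriction on $\epsilon$ was used only for Eq.~\eqref{eq:small}. Here $R=Q$, so that equation holds for all $\epsilon\le1/6$. This proves both lower bounds.

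If the $\kappa$ relevant bases are sampled uniformly, the estimator~\eqref{eq:est} has second moment $\kappa$ on every state. If each is measured $t$ times, Hoeffding's inequality bounds the probability of any error above $\epsilon$ by $2|\Q|e^{-t\epsilon^2/2}$. This proves both upper bounds.
\end{proof}

\section{Details on the three complete sets}\label{app:sets}

\paragraph{The Galois--Fourier set.}

\begin{proof}[Proof of Theorem~\ref{thm:GF}]
The interval $[n/3,2n/3)$ contains at least $\lfloor n/3\rfloor$ integers. Let $B$ be a set of $r$ of them, with least element $s$, and put
\begin{equation*}
Q_B=Y_s\prod_{t\in B\setminus\{s\}}Z_t .
\end{equation*}
Its label is $(e_s,1_B)$, where $e_s$ is a unit vector and $1_B$ is the indicator of $B$. This label lies in $S_\alpha$ for some $\alpha\in K$. By Eq.~\eqref{eq:GF},
\begin{equation*}
\Tr_K(\alpha\xi^{s+t})=1_B(t),\qquad 0\le t<n .
\end{equation*}
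Now $s+B\subseteq[2n/3,4n/3)\subseteq[s,s+n)$. Therefore
\begin{equation*}
\{u\in\mathbb Z\cap[2n/3,4n/3):\Tr_K(\alpha\xi^u)=1\}=s+B .
\end{equation*}
The least element of this set is $2s$, so $\alpha$ determines $s$ and then $B$. Different operators $Q_B$ thus belong to different bases. Proposition~\ref{prop:count} gives the lower bound, and also $V(\Q_r)\le|\Q_r|=O(n^r)$.
\end{proof}

\paragraph{The polygon set.}
We use the standard model of the field construction inside a quadratic extension; see, for example, Ref.~\cite{Gow}. Let $F=\F_{4^n}$ and $\bar u=u^{2^n}$, so that $K$ is the fixed field of $u\mapsto\bar u$. The form $u\bar v+\bar uv$ is nonzero, alternating and $K$-bilinear. Its trace to $\F_2$ is $\Tr_F(u\bar v)$.

\begin{proof}[Proof of Theorem~\ref{thm:polygon}]
Since $2$ is a primitive root modulo every power of three, it has order $2n$ modulo $3n$, and $2^n\equiv-1\pmod{3n}$. So a primitive $3n$-th root of unity $\zeta$ generates $F$ over $\F_2$, and $\bar\zeta=\zeta^{-1}$. The elements $1,\zeta,\dots,\zeta^{2n-1}$ form a basis, and $1+\zeta^n+\zeta^{2n}=0$. The assignment
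\begin{equation*}
X_s\mapsto\zeta^s,\qquad Y_s\mapsto\zeta^{s+n},\qquad Z_s\mapsto\zeta^{s+2n}
\end{equation*}
therefore extends to a linear bijection from the Pauli labels to $F$. In the notation of Eq.~\eqref{eq:list}, it sends $\Sigma_a$ to $\zeta^a$.

To check the commutation form, we compute $\Tr_F(\zeta^e)$ for $e$ modulo $3n$.
\begin{itemize}
\item If $e\equiv0$, the trace is $2n=0$ in $\F_2$.
\item If $e\equiv\pm n$, the trace is $n(\zeta^n+\zeta^{2n})=1$, because $n$ is odd.
\item Otherwise $\zeta^e$ has order $3q$, where $q\ge3$ is a power of three. Its minimal polynomial is $x^{2q}+x^q+1$. This has no term of degree $2q-1$, so the trace is $0$.
\end{itemize}
Thus $\Tr_F(\zeta^a\bar\zeta^b)=1$ exactly when $a-b\equiv\pm n$. This is exactly when $\Sigma_a$ and $\Sigma_b$ anticommute. By bilinearity we have a field frame, whose subspaces are $uK$ with $u\ne0$.

Since $3n$ is odd, any two indices can be written as $a\equiv c+e$ and $b\equiv c-e$. Then
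\begin{equation}\label{eq:chord}
\zeta^a+\zeta^b=\zeta^c(\zeta^e+\bar\zeta^e)\in\zeta^cK .
\end{equation}
So the subspaces $\zeta^cK$ contain all labels of $\Q_2$. They are distinct: $\zeta^{c-c'}\in K$ forces $\zeta^{2(c-c')}=1$, and hence $c\equiv c'$. Each is needed, since $\zeta^cK$ contains the label of $\Sigma_c$. Proposition~\ref{prop:count} gives $V(\Q_2)=3n$.

Finally, for $e=1,\dots,(n-1)/2$, basis $c$ measures the two operators
\begin{equation*}
\Sigma_{c+e}\Sigma_{c-e},\qquad\Sigma_{c+e+n}\Sigma_{c-e-n}.
\end{equation*}
Both act on the qubits $c\pm e$ modulo $n$, and they differ on each of these qubits. Single-qubit Clifford gates map them to $XX$ and $ZZ$. These pairs of qubits are disjoint and omit only the qubit of $\Sigma_c$. Together with $\Sigma_c$, we have $n$ independent operators, which determine the basis.
\end{proof}

For the fermionic remark, let $\zeta$ be a primitive $(2n+1)$-th root of unity. By the hypothesis on $2n+1$, the elements $\zeta,\dots,\zeta^{2n}$ form a basis of $F$, and $\bar\zeta=\zeta^{-1}$. Moreover, $\Tr_F(\zeta^e)=1$ for every $e\not\equiv0$. The Jordan--Wigner operators $\gamma_1,\dots,\gamma_{2n}$ are independent and pairwise anticommuting, so $\gamma_a\mapsto\zeta^a$ is a field frame. Equation~\eqref{eq:chord} places all bilinears in at most $2n+1$ subspaces.

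\paragraph{The tower set.}

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
Let $n=2^\ell$, and let $\F_2=K_0\subset K_1\subset\dots\subset K_\ell=K$ be the tower of quadratic extensions. Choose $\eta_s\in K_s$ whose trace to $K_{s-1}$ is $1$. For $a,b\in\F_2$, the relative trace of $(\eta_s+a)(\eta_s+b)$ is $1+a+b=\delta_{ab}$. By transitivity of the trace, the elements
\begin{equation*}
g_v=\prod_{s=1}^\ell(\eta_s+v_s),\qquad v\in\{0,1\}^\ell,
\end{equation*}
satisfy $\Tr_K(g_vg_w)=\delta_{vw}$. Hence $(x,z)\mapsto(\sum_vx_vg_v,\sum_vz_vg_v)\in K^2$ is a field frame. The subspace $\{0\}\times K$ gives the computational basis.

A Pauli operator supported within two qubits $v,w$ has label
\begin{equation*}
g_v\,(x_v+x_w\rho,\;z_v+z_w\rho),\qquad
\rho=\frac{g_w}{g_v}=\prod_{s=1}^\ell\Big(\frac{\eta_s+1}{\eta_s}\Big)^{w_s-v_s}.
\end{equation*}
Nine of the fifteen nonzero labels have $x=0$, $z=0$ or $x=z$. They lie in three fixed subspaces. The other six lie in subspaces that depend only on $w-v\in\{-1,0,1\}^\ell$. We may order each pair of qubits either way. Up to sign, there are $\ell$ differences for the edges and $(3^\ell-1)/2$ for all pairs. Proposition~\ref{prop:count} gives the bounds $3+6\ell$ and $3^{\ell+1}=3n^{\log_23}$.
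\end{proof}

\section{Details on the lower bounds}\label{app:lower}

\paragraph{Stabilizer sets.}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $S_1,\dots,S_\kappa$ be the subspaces that contain a label from $\Q_2$. Let $\Lambda$ be the set of $N=2n+1$ labels of $I$, $X_s$ and $Z_s$, and call them points. The set $\Lambda$ consists of zero and a basis of $\F_2^{2n}$. In particular, a sum of two or more distinct points is nonzero.

A \emph{line of colour $j$} is a set $\Lambda\cap(u+S_j)$ with at least two points. Lines of one colour are disjoint. The sum of two distinct points is a label from $\Q_2$, and it lies in exactly one $S_j$. So any two distinct points lie on exactly one line. The points are affinely independent and $\dim S_j=n$, so every line has at most $n+1$ points.

Fix two colours $j\ne j'$. Form a graph on the lines of these colours, joining two lines when they meet. We claim that it is a forest. A cycle would alternate between the colours and pass through intersection points $u_1,\dots,u_{2t}$. These are distinct, because a point lies on at most one line of each colour. After a cyclic relabelling,
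\begin{equation*}
u_1+u_2,\;u_3+u_4,\;\dots\in S_j,\qquad u_2+u_3,\;\dots,\;u_{2t}+u_1\in S_{j'} .
\end{equation*}
The nonzero vector $u_1+\dots+u_{2t}$ would then lie in $S_j\cap S_{j'}$. This is impossible, which proves the claim.

For an integer $b\ge2$, consider only the lines with at least $b$ points. Let $L_b$ be their number and $J_b$ the sum of their sizes, so that $J_b\ge bL_b$. Let $D_b(u)$ be the number of them through the point $u$. A forest has no more edges than vertices. Summing this over all pairs of colours shows that at most $(\kappa-1)L_b$ pairs of these lines meet. Since $\sum_uD_b(u)=J_b$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\frac{J_b^2}N-J_b\le\sum_{u\in\Lambda}D_b(u)\big(D_b(u)-1\big)\le2(\kappa-1)L_b\le\frac{2(\kappa-1)J_b}b .
\end{equation*}
Hence $J_b\le N+2N(\kappa-1)/b$.

Now count ordered pairs of distinct points by the line $L$ that contains them:
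\begin{equation*}
N(N-1)=\sum_L|L|(|L|-1)=\sum_{b=2}^{n+1}J_b\le Nn+2N(\kappa-1)\ln(n+1).
\end{equation*}
Since $N-1=2n$, this gives $\kappa-1\ge n/(2\ln(n+1))$. Both claims follow from Proposition~\ref{prop:count}.
\end{proof}

\paragraph{Arbitrary MUBs.}
We collect all products $Q_aQ_b$ in one positive block matrix, which has eigenvalue $N$. The part seen by a single basis has smaller eigenvalues, and the parts seen by different bases overlap very little. So many bases are needed to recover the large eigenvalue.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
On $\mathbb C^N\otimes\mathbb C^d$ we keep the notation $\tau=\tr/d$ and $\|A\|^2=\tau(A^\dagger A)$. Define
\begin{equation*}
\Pi=\frac1N\sum_{a,b}|a\rangle\langle b|\otimes Q_aQ_b,\qquad
G_j=\sum_{a,b}|a\rangle\langle b|\otimes E_j(Q_aQ_b).
\end{equation*}
Since $Q_a^2=I$, the operator $\Pi$ is an orthogonal projector with $\tau(\Pi)=1$.

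First we bound each $G_j$. We have $G_j=\sum_kC_{jk}\otimes P_{jk}$, where $(C_{jk})_{ab}=\tr(Q_aQ_bP_{jk})$. For a unit vector $v\in\mathbb C^N$, put $O_v=\sum_av_aQ_a$. Then
\begin{equation*}
0\le v^\dagger C_{jk}v=\tr(O_v^\dagger O_vP_{jk})\le\|O_v\|_\infty^2 .
\end{equation*}
Group the terms of $O_v$ by their support $B$, and let $v_B$ be the corresponding part of $v$. The operator norm of one group is at most its Frobenius norm on the $h$ qubits of $B$, which is $2^{h/2}|v_B|$. Therefore
\begin{equation*}
\|O_v\|_\infty^2\le2^h\Big(\sum_B|v_B|\Big)^2\le2^h\binom nh .
\end{equation*}
It follows that
\begin{equation}\label{eq:Gnorm}
0\le G_j\le\lambda I,\qquad\lambda=(2/3)^hN .
\end{equation}

Next, for $j\ne j'$, Eq.~\eqref{eq:orth} gives
\begin{equation}\label{eq:Gover}
\|G_j^{1/2}G_{j'}^{1/2}\|^2=\tau(G_jG_{j'})=\sum_{a,b}|\tau(Q_aQ_b)|^2=N .
\end{equation}

Put $M=\sum_{j\in H}G_j$ and $y=\|\Pi M\Pi\|$. Since each $E_j$ is an orthogonal projection and $\|\Pi\|=1$,
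\begin{equation}\label{eq:y}
\frac1N\sum_{a,b}\sum_{j\in H}\|E_j(Q_aQ_b)\|^2=\tau(\Pi M)\le y .
\end{equation}
We also have
\begin{equation*}
y^2\le\tau(\Pi M^2)=\sum_{j\in H}\tau(\Pi G_j^2)+\sum_{\substack{j,j'\in H\\ j\ne j'}}\tau(\Pi G_jG_{j'}).
\end{equation*}
By Eq.~\eqref{eq:Gnorm}, the first sum is at most $\lambda\tau(\Pi M)\le\lambda y$.

For the second sum, put $y_{jj'}=\|G_{j'}^{1/2}\Pi G_j^{1/2}\|$. Then $y_{jj'}^2=\tau(\Pi G_j\Pi G_{j'})$, and so $\sum_{j,j'\in H}y_{jj'}^2=y^2$. For $j\ne j'$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:Gover} give
\begin{equation*}
|\tau(\Pi G_jG_{j'})|=\Big|\tau\Big[\big(G_j^{1/2}G_{j'}^{1/2}\big)\big(G_{j'}^{1/2}\Pi G_j^{1/2}\big)\Big]\Big|\le\sqrt N\,y_{jj'} .
\end{equation*}
There are at most $m^2$ such terms, so the second sum is at most $m\sqrt N\,y$. Altogether $y^2\le\lambda y+m\sqrt N\,y$, which gives $y\le\lambda+m\sqrt N$. Substituting this in Eq.~\eqref{eq:y} and dividing by $N$ proves Eq.~\eqref{eq:unc}.

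Finally, let $H$ be a nonempty collection of at most $\sqrt N/6$ bases from a complete set. The average in Eq.~\eqref{eq:unc} is at most $5/6$. Its terms with $a=b$ equal $|H|\ge1$, so some term with $a\ne b$ is at most $5/6$. Up to a phase, that product $Q_aQ_b$ is an operator $Q\in\Q_{2h}$, and it satisfies $\sum_{j\notin H}w_j(Q)\ge1/6$. For empty $H$, every $Q$ satisfies this inequality. Proposition~\ref{prop:miss} with $m=\lfloor\sqrt N/6\rfloor$ and $\gamma=1/6$ gives the stated bounds on $V$ and $T$.
\end{proof}

\end{document}
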